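# Information-Corrected Estimation Can Imitate Any Regularizer: The Parameterization as a Hidden Hyperparameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Corrected Estimation (ICE) fits a model by minimizing the negative log-likelihood plus Takeuchi's trace term. It has no tuning constant, but the fitted distribution depends on the coordinates used for the model. We ask which estimators can be obtained from ICE by changing only those coordinates. To order $1/n$, the answer is all smooth corrections of maximum likelihood, including every smooth penalty and prior. For a model with $p\le2$ parameters, one global change of variables suffices. For $p\ge3$ this can fail, even for a Gaussian mean. It always succeeds if the parameter lies on a hypersurface in $\mathbb R^{p+1}$, as a normalized weight vector does, and the new parameter values can then be uniformly close to the old ones. We also give the $n^{-2}$ term by which ICE changes the expected KL divergence. Its sign depends on the parameterization.

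## 1 Introduction

Takeuchi [1] showed that the training loss of the maximum likelihood estimator (MLE) understates its out-of-sample loss by about $\frac1n\operatorname{tr}(IJ^{-1})$. Dixon and Ward [2] treat this term as a function of the parameter and add it to the training objective. They present the resulting estimator, ICE, as an alternative to $L_2$ regularization, which needs a hyperparameter and can be defeated by an unfortunate parameterization. They leave the asymptotic size of its improvement undetermined.

Takeuchi's criterion does not depend on coordinates, because a Hessian transforms as a tensor at a critical point. ICE evaluates the Hessian away from critical points, and so loses this invariance. When parameter values have no meaning of their own, as in the applications that motivate [2], it is natural to ask how much of the estimator is decided by this arbitrary choice.

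The closest statistical work concerns parameter bias. Firth [3] removed the leading bias by adjusting the score. Kosmidis and Lunardon [4] showed that a penalty of half of Takeuchi's term does the same, so the fact that ICE subtracts twice the bias is essentially theirs. Hougaard [5] described bias-removing parameterizations of one-parameter models. Hartigan [6] and Hirose and Mano [7] start from an estimand and seek a prior that removes its bias. The latter express that bias as a failure of harmonicity. Our problem runs in the opposite direction: the prior is given, and a whole global coordinate system must be found.

This is a question about injective solutions of elliptic equations. In the plane, the basic tool is the theorem of Radó, Kneser and Choquet, extended to variable coefficients by Alessandrini and Nesi [8]. Laugesen [9] and Briane, Milton and Nesi [10] showed that particular boundary or periodic conditions fail to give coordinates in dimension three. Their examples do not exclude other solutions. Greene and Wu [11] embedded every open Riemannian $p$-manifold using $2p+1$ harmonic functions.

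We determine how many coordinates ICE needs in order to imitate every correction in every regular model. The number is $p$ when $p\le2$, and $p+1$ when $p\ge3$.

## 2 Preliminaries

Let $\{g(\cdot|\theta):\theta\in\Omega\}$ be a model, with $\Omega\subset\mathbb R^p$ open and connected. Put $l=-\log g$, $s=\partial_\theta l$ and $H=\partial_\theta^2l$. For an i.i.d. sample of size $n$ from $f$, let $-\ell(\theta)$, $\hat I_\theta$ and $\hat J_\theta$ be the sample averages of $l$, $ss^T$ and $H$. The cross entropy $-\mathcal L=\mathbb E\,l$ has minimizer $\theta_0$. Estimation takes place in a compact set $\Theta\subset\Omega$ with $\theta_0$ in its interior, and $\hat\theta$ denotes the MLE.

Repeated indices are summed. At $\theta_0$, define

$$
I=\mathbb E[ss^T],\qquad J=\mathbb E[H],\qquad \Sigma=J^{-1}IJ^{-1},\qquad c=\mathbb E[HJ^{-1}s],
$$

$$
b=J^{-1}\Big(c-\tfrac12\Sigma^{ij}\,\mathbb E[\partial_{ij}s]\Big).
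$$

The leading variance and bias of the MLE are $\Sigma/n$ and $b/n$.

### Corrections and Their Generalization Error

An estimator $\tilde\theta$ has *correction* $v$ if $n(\tilde\theta-\hat\theta)\to v$ in probability. For example, adding a smooth penalty $r(\theta)/n$ gives $v=-J^{-1}\nabla r$. We measure its effect by

$$
\mathcal R=\lim_{n\to\infty}n^2\,\mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\tilde\theta)\big].
$$

A negative value means a smaller expected KL divergence than that of the MLE.

To compare estimators over all of $\Omega$, we fix a *reference family*: for each $\theta\in\Omega$, a distribution $f_\theta$ whose cross entropy is minimized at $\theta$. Then $J,\Sigma,b,c$ and $v$ are functions on $\Omega$. Correct specification means $f_\theta=g(\cdot|\theta)$, but misspecified families are allowed.

## 3 ICE in an Arbitrary Parameterization

**Definition 3.1 (Parameterization).** A parameterization is a smooth injective immersion $\psi:\Omega\to\mathbb R^q$, which gives the distribution $g(\cdot|\theta)$ the label $w=\psi(\theta)$. It is *ordinary* if $q=p$. Define $\Gamma$ by requiring $\Gamma_{ij}^k\partial_k\psi$ to be the orthogonal projection of $\partial_{ij}\psi$ onto the tangent space.

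**Definition 3.2 (ICE Objective).** The objective in the parameterization $\psi$, written as a function of $\theta$, is

$$
-\ell^*_\psi(\theta)=-\ell(\theta)+\frac1n\operatorname{tr}\Big[\hat I_\theta\big(\hat J_\theta+\Gamma^k\partial_k\ell(\theta)\big)^{-1}\Big].\tag{1}
$$

Let $\theta^*_\psi$ minimize (1) over the points of $\Theta$ within $n^{-1/2}$ of $\hat\theta$. If the inverted matrix is not positive definite throughout that set, put $\theta^*_\psi=\hat\theta$.

**Remark.** For ordinary $\psi$, the chain rule shows that (1) is exactly the objective of [2], computed in the coordinates $w$. For $q>p$, it is that objective computed in tangent-plane coordinates at $w$. Equivalently, it uses the usual Riemannian Hessian of the constraint surface. Some localization is needed because the trace can have poles. The particular radius does not affect the results.

### Global Behavior under Reparameterization

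Assume that each member of the reference family satisfies the conditions of Section A.1, and that $J,\Sigma,b,c$ are smooth on $\Omega$. Let $v:\Omega\to\mathbb R^p$ be any smooth field, and put

$$
\mathcal A=\Sigma^{ij}\partial_{ij}+(2b+v)^i\partial_i.
$$

Say that $\psi$ *realizes* $v$ if $\theta^*_\psi$ has correction $v(\theta)$ under $f_\theta$ for every $\theta\in\Omega$. Then the following hold.

1. The correction of ICE is
$$
v_\psi^k=-2b^k-\Sigma^{ij}\Gamma^k_{ij}.\tag{2}
$$
Hence $\psi$ realizes $v$ exactly when $\mathcal A\psi$ is normal to the parameter surface. For ordinary $\psi$, this means $\mathcal A\psi=0$.

2. Under correct specification, ICE and smoothly penalized likelihood both satisfy
$$
\mathcal R=\tfrac12v^TJv+c\cdot v+\operatorname{div}v,\tag{3}
$$
where $v$ is their respective correction.

3. **If $p\le2$, some ordinary parameterization realizes $v$.**

4. **For every $p\ge3$, there are a domain $\Omega$ and a smooth positive proper prior for the model $N(\theta,I_p)$ whose posterior mode has a correction that no ordinary parameterization realizes.**

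5. **If $p\ge3$ and $\varepsilon>0$, some parameterization $\psi:\Omega\to\mathbb R^{p+1}$ realizes $v$ and satisfies $|\psi(\theta)-(\theta,0)|<\varepsilon$ throughout $\Omega$.**

6. For any $p$, compact $K\subset\Omega$ and $\varepsilon>0$, some ordinary $\psi$ within $\varepsilon$ of the identity in $C^1$ has $v_\psi=v$ on $K$, apart from a set of measure less than $\varepsilon$.

Items (1–2) are proved in Section A.2. Differential expressions such as (3) are classical in second-order decision theory; see [12]. Items (3) and (6) are proved in Section A.3, and item (4) in Section A.4.

Item (5), proved in Section A.5, is the main result. Its starting point is that the condition in item (1) is linear in the metric induced by $\psi$. We solve for a metric, approximate it by corrugating a hypersurface, and remove the remaining error by sliding the labels along that hypersurface.

**Remark.** On any compact set, ICE can be made uniformly helpful, inert or harmful under correct specification. The field $v=-\delta e^{t\theta_1}e_1$ makes (3) negative when $t$ is large and then $\delta$ is small. The field $v=0$ reproduces the MLE to this order. The ordinary coordinates $(e^{t\theta_1},\theta_2,\dots,\theta_p)$ give $v_\psi=-2b-t\Sigma^{11}e_1$, so $\mathcal R\to+\infty$ uniformly as $t\to\infty$.

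**Remark.** When $v=0$, the leading bias of $\psi(\hat\theta)$ is $\mathcal A\psi/(2n)$. Item (3) therefore shows that every regular two-parameter model has global coordinates in which the MLE has no bias of order $1/n$.

## 4 Direct Computation Results

The following values are obtained analytically from (2), (3) and Theorem A.1.

### 4.1 Gaussian Error Model

Consider $N(\mu,\sigma^2)$, the first example of [2], and put $\tau=\log\sigma$. Under correct specification,

$$
b=(0,-1),\qquad J_{\tau\tau}=2,\qquad \Sigma^{\tau\tau}=\tfrac12,\qquad c_\tau=-4.
$$

In the coordinates $(\mu,\sigma^k)$, with $k=0$ meaning $\log\sigma$, ICE has correction $(0,2-k/2)$. Thus $\mathcal R=k^2/4-4$.

| Scale coordinate | $\sigma^{-2}$ | $\log\sigma$ | $\sigma$ | $\sigma^2$ | $\sigma^4$ | $\sigma^6$ |
|---|---|---|---|---|---|---|
| $\mathcal R$ | $-3$ | $-4$ | $-15/4$ | $-3$ | $0$ | $5$ |

The coordinate $\sigma$ used in [2] is close to the best member of this family.

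### 4.2 Gaussian Mean Model

For $N(\theta,I_p)$ we have $b=c=0$ and $\Sigma=J=I_p$. The coordinates $w_j=\int_0^{\theta_j}e^{\lambda t^2/2}dt$ give $v_\psi=-\lambda\theta$. In these coordinates, ICE imitates ridge regression with penalty $\lambda|\theta|^2/(2n)$.

Now place the parameter on the unit sphere by inverse stereographic projection. The induced metric is $4(1+|\theta|^2)^{-2}I_p$, and

$$
v_\psi=-\frac{2(p-2)\theta}{1+|\theta|^2},\qquad
\mathcal R=-\frac{2p(p-2)}{(1+|\theta|^2)^2}.
$$

For $p\ge3$, ICE becomes a rule of James–Stein type, with a second-order improvement at every point of $\mathbb R^p$.

### 4.3 Multivariate Logistic Regression

Under correct specification, $c=0$ and $b=-\frac12J^{-1}\nabla\log\det J$. In the regression coefficients, ICE therefore imitates the penalty given by the square of Jeffreys' prior.

In the mean coordinates $\psi(\theta)=\mathbb E[x/(1+e^{-x\cdot\theta})]$, we have $D\psi=J$. The two terms of (2) then cancel, and ICE has no effect at order $1/n$.

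## 5 Optimized Computation Results

One approximation in [2] freezes the Hessian at the MLE. In an ordinary parameterization, its trace term is

$$
\operatorname{tr}\big(M^T\hat I_\theta M\hat J_{\hat\theta}^{-1}\big),\qquad M=D\psi(\theta)^{-1}D\psi(\hat\theta).
$$

Differentiating at $\hat\theta$ and using $I=J$ gives, under correct specification, the correction

$$
2J^{-1}\big(\nabla\log|\det D\psi|-c\big).
$$

In the models of Sections 4.2 and 4.3, any smooth penalty $r$ on $\mathbb R^p$ is thus imitated by taking $w_1=\int_0^{\theta_1}e^{-r(t,\theta_2,\dots,\theta_p)/2}dt$ and leaving the other coordinates alone. Freezing the Hessian does not remove the dependence on coordinates.

## 6 Conclusions

At the order at which ICE acts, choosing a parameterization allows as much freedom as choosing an arbitrary smooth correction. A comparison between ICE and another regularizer should therefore specify the coordinates used.

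Our results concern fixed $p$, and each construction serves one reference family. For other distributions, the correction is given by (2) and need not match the target. The obstruction in item (4) uses a domain that is not simply connected and a prior that degenerates at its boundary. We have not settled whether ordinary coordinates always suffice on a closed ball when $p\ge3$.

## Appendix A: Proofs

### A.1 Regularity Conditions and Cited Results

We assume the following.

- **A1.** The loss $l$ is smooth in $\theta$. On each compact set, the suprema of $|l|$ and of the norm of each derivative have finite moments of all orders.
- **A2.** The minimizer $\theta_0$ is unique, and $I$ and $J$ are positive definite.
- **A3.** For item (2), expectations under $g(\cdot|\theta)$ of derivatives of $l$ and their products may be differentiated under the integral.

Write $\mathcal A=a^{ij}\partial_{ij}+\beta^i\partial_i$. After Section A.2, we use only that the coefficients are smooth and that $a$ is positive definite. A compact set $K\subset\Omega$ is *full* if no component of $\Omega\setminus K$ is relatively compact in $\Omega$.

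We use the standard maximum principles, Harnack inequality, Fredholm theory and interior estimates for elliptic equations and systems [13, 14], together with these results.

- **Unique continuation [15].** A solution of a linear system with principal part $a^{ij}\partial_{ij}$ times the identity and smooth coefficients vanishes on a connected domain if it vanishes on a nonempty open subset.
- **Runge approximation [16, 17].** A solution of $\mathcal Au=0$ near a full compact set can be approximated there, with any number of derivatives, by solutions on $\Omega$.
- **Local structure [18].** Near a point of the plane, a nonconstant solution minus its value there is asymptotic to a nonzero homogeneous harmonic polynomial, after a linear change of variables.
- **Quasiconformal compactness [19, Chapter II].** Uniformly quasiconformal embeddings of a plane domain into $\mathbb C$ that send one fixed point to $0$ and another to the unit circle have a subsequence converging locally uniformly to an embedding.

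### A.2 Proof of the Expansions

**Theorem A.1 (Correction and Risk).** Let $T$ be the trace in (1), the trace of Section 5, or a fixed smooth penalty. The local minimizer $\tilde\theta$ of $-\ell+T/n$ has correction $v$, the limit in probability of $\hat v=-\hat J_{\hat\theta}^{-1}\nabla T(\hat\theta)$. If $\varphi$ is the influence function of $\hat v$, then

$$
\mathcal R=\tfrac12v^TJv+c\cdot v-\mathbb E[s\cdot\varphi].
$$

In particular, (2) and (3) hold.

**Proof.** By A1, Rosenthal's inequality and Sobolev embedding, each sample average that occurs differs from its expectation by $O(n^{-1/2})$ in every $L^r$, uniformly on $\Theta$ and with any fixed number of derivatives. Restrict to the event that these differences are below a small constant. Its complement has probability $O(n^{-r})$ for every $r$, and is negligible because $\mathcal L$ is bounded on $\Theta$. All remainders below hold in every $L^r$ on this event.

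The objective is strongly convex near $\hat\theta$, with bounded derivatives, so

$$
\tilde\theta=\hat\theta+\hat v/n+O(n^{-2}).
$$

Let bars denote sample averages at $\theta_0$. Then $\hat\theta-\theta_0=-J^{-1}\bar s+O(n^{-1})$. Since $\hat v$ is a smooth function of $\hat\theta$ and of sample averages at $\hat\theta$, we also have $\hat v=v+\bar\varphi+O(n^{-1})$. Expanding $\nabla(\ell-\mathcal L)$ about $\theta_0$ and using $\nabla\ell(\hat\theta)=0$ gives

$$
-\nabla\mathcal L(\hat\theta)=-\bar s+(\bar H-J)J^{-1}\bar s+O(n^{-3/2}).
$$

Substitute these expressions into

$$
\mathcal L(\hat\theta)-\mathcal L(\tilde\theta)=-\frac1n\nabla\mathcal L(\hat\theta)\cdot\hat v+\frac{v^TJv}{2n^2}+O(n^{-5/2})
$$

and take expectations. This proves the risk formula. Under correct specification, differentiating the functional $v$ along the model gives $\partial_iv^j=-\mathbb E[s_i\varphi^j]$, which proves (3).

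For the trace in (1), the gradient at the MLE converges to

$$
2c-\Sigma^{ij}\mathbb E[\partial_{ij}s]+J\,\Sigma^{ij}\Gamma_{ij}.
$$

Multiplication by $-J^{-1}$ proves (2). The tangential part of $\mathcal A\psi$ is consequently $D\psi\,(v-v_\psi)$. ∎

### A.3 Proof of Existence for Ordinary Parameterizations

**Lemma A.2 (Local Coordinates).** Near every point there are $p$ solutions of $\mathcal Au=0$ with independent differentials. Moreover, item (6) holds.

**Proof.** On a ball of radius $\delta$, solve $\mathcal Aw=-\beta$ with zero boundary values. Rescaling and Schauder estimates give $\|Dw\|_\infty\le C\delta$, uniformly for centers in a compact set. The components of $\theta+w$ are the required solutions.

For item (6), cover all but a set of small measure of $K$ by finitely many disjoint small balls. In each, cut off $w$ in a boundary layer of width $t$. There $|w|\le C\delta t$, so the derivative of the truncated function is still $O(\delta)$, however small $t$ is. Adding these truncated functions to the identity gives the required diffeomorphism. ∎

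**Theorem A.3 (One or Two Parameters).** If $p\le2$, there is an ordinary parameterization with $\mathcal A\psi=0$.

**Proof.** For $p=1$, take $\psi'=\exp(-\int\beta/a)$. For $p=2$, we combine Kneser's argument (see [8]) with a normalization modeled on that of Clunie and Sheil-Small [20].

Exhaust $\Omega$ by connected compact domains $K_m$. Extend $\mathcal A$ from a neighborhood of $K_m$ to a smooth elliptic operator, without a zero-order term, on a larger closed disc. Let $\psi_m$ solve its homogeneous equation and equal the identity on the circle.

Fix $e\ne0$ and put $u=e\cdot\psi_m$. By the maximum principle, every component of $\{u>t\}$ or $\{u<t\}$ meets the circle. Each of these sets meets the circle in an arc, so each is connected. At an interior critical point, the local structure theorem would give at least four sectors of alternating sign. A path joining two positive sectors would then separate two negative ones, a contradiction.

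Thus $D\psi_m$ is invertible in the open disc. By the strong maximum principle, $\psi_m$ maps that disc properly into itself. It is therefore a covering map, and hence a diffeomorphism.

Fix distinct $x_0,x_1\in\Omega$. Compose $\psi_m$ with an affine map so that it preserves orientation, is conformal at $x_0$ for the metric $a^{-1}$, and satisfies $\psi_m(x_0)=0$ and $|\psi_m(x_1)|=1$. In a local isothermal coordinate $z$, the equation is

$$
u_{z\bar z}=Au_z+\overline{Au_z},\tag{4}
$$

with $A$ smooth and independent of $m$. Write $\psi_m=(u,u')$ and $F=\log(u_z/u'_z)$. The ratio does not depend on the oriented isothermal coordinate and lies in the upper half-plane. Thus $y=\operatorname{Im}F\in(0,\pi)$ and $F(x_0)=i\pi/2$.

Equation (4) gives $|F_{\bar z}|=2|A|\sin y$. It follows that $\Delta y=\operatorname{div}W$ with $|W|\le C\min(y,\pi-y)$. Harnack's inequality, applied to $y$ and $\pi-y$, bounds both away from zero on compact sets, uniformly in $m$. Interior estimates bound $\nabla y$ in $L^4_{\rm loc}$. The bound on $F_{\bar z}$ then does the same for $\nabla F$, so $F$ is locally bounded.

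The maps $\psi_m$ are therefore uniformly quasiconformal on each compact set. A diagonal subsequence converges to an embedding $\psi$. By interior estimates the convergence is smooth, and $\mathcal A\psi=0$.

Finally, (4) bounds $\partial_{\bar z}\log(e\cdot\psi_m)_z$. Locally, $(e\cdot\psi_m)_z$ is thus a zero-free holomorphic function times a factor bounded above and below uniformly in $m$. By Hurwitz's theorem, its limit is zero-free or identically zero. The second case contradicts the openness of $\psi$. Hence $D\psi$ is invertible. ∎

### A.4 Proof of the Obstruction

The use of highly conducting rings is suggested by [10]. The argument below excludes every injective solution, without boundary or growth conditions.

**Theorem A.4 (Three or More Parameters).** For $p\ge3$, there are a bounded domain $\Omega$ and a smooth $\pi:\Omega\to(0,1]$ such that no ordinary parameterization satisfies $\operatorname{div}(\pi\nabla\psi)=0$.

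For the Gaussian mean model, the posterior mode under $\pi$ has $v=\nabla\log\pi$. This theorem therefore gives item (4).

**Proof.** Let $d$ be the distance to a planar unit circle in $\mathbb R^p$, and put $\Omega=\{0<d<1/2\}$. Choose increasing radii $r_k$, $k\in\mathbb Z$, with limits $0$ and $1/2$. Each $T_k=\{d=r_k\}$ is a connected hypersurface diffeomorphic to $S^1\times S^{p-2}$, and is a deformation retract of $\Omega$.

Choose disjoint closed layers $L_k$ around the $T_k$, and a closed layer $G_k$ strictly between $L_k$ and $L_{k+1}$. Let $\zeta_k$ be a cutoff equal to one on $L_k$, whose gradient is supported in $G_{k-1}\cup G_k$. Take $\pi=1$ on every $L_k$ and $\pi\le\epsilon_k$ on $G_k$. Any solution $u$ satisfies

$$
\int_{L_k}|\nabla u|^2\le4\int\pi u^2|\nabla\zeta_k|^2\le C_k(\epsilon_{k-1}+\epsilon_k)\sup_{\operatorname{supp}\zeta_k}u^2.
$$

It is also harmonic inside $L_k$. We can therefore choose the $\epsilon_k$ so that every solution obeys

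$$
\operatorname{osc}_{T_k}u\le\frac1{1+|k|}\sup_{\operatorname{supp}\zeta_k}|u|.\tag{5}
$$

Suppose that an ordinary solution $\psi$ exists. By the Jordan–Brouwer theorem, the two sides of $T_0$ map into different components of $\mathbb R^p\setminus\psi(T_0)$. One side, call it $U$, thus has bounded image. By (5), $\operatorname{diam}\psi(T_k)\to0$ as $T_k$ approaches the end of $U$.

For large $|k|$ on this side, $\psi(T_0)$ is too large to lie inside $\psi(T_k)$. The part of $U$ beyond $T_k$ therefore maps inside $\psi(T_k)$. These nested images shrink to a point $w_0$. Since $\psi$ is open and injective, $w_0\notin\psi(\Omega)$.

The boundary of $\psi(U)$ is contained in $\psi(T_0)\cup\{w_0\}$. A sufficiently small punctured ball about $w_0$ is connected, meets $\psi(U)$ and avoids this boundary. It therefore lies in $\psi(U)$. It also contains some $\psi(T_k)$, and is simply connected because $p\ge3$. Every loop in that $T_k$ is then contractible in $\Omega$, which is false. ∎

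### A.5 Proof of Existence with One Extra Coordinate

Throughout, $p\ge3$. For a field $h$ of symmetric matrices, define

$$
(\mathcal Dh)_k=a^{ij}\big(\partial_ih_{jk}-\tfrac12\partial_kh_{ij}\big)+\beta^ih_{ik}.
$$

For a smooth map $u$ into any Euclidean space, write $G(u)=Du^TDu$. Direct differentiation gives

$$
(\mathcal DG(u))_k=\langle\mathcal Au,\partial_ku\rangle.\tag{6}
$$

This is a form of the stress-energy identity of Baird and Eells [21]. We must solve $\mathcal DG(\psi)=0$.

**Lemma A.5 (Moving Errors Outward).** Let $K$ be full, and let $L\subset\Omega$ and $E\subset\Omega\setminus K$ be compact. For smooth $F$ supported in $E$, there is $R\in C_c^\infty(\Omega\setminus K)$ with $\mathcal DR=F$ on $L$. It can be chosen to depend linearly and continuously on $F$.

**Proof.** The substitution $T=aRa-\frac12\operatorname{tr}(aR)a$ is invertible on symmetric matrices because $p\ne2$. It turns the equation into $\operatorname{div}T+B(T)=aF$, where $B$ has order zero.

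Let $U$ be a ball with closure in $\Omega\setminus K$, and let $V\subset U$ be nonempty and open. We first solve the equation for $F\in C_c^\infty(U)$, up to an error supported in $V$. By a partition of unity, it suffices to treat $F$ supported very near a point $x\in U\setminus V$.

Choose $y\in V$ and a basis $e_1,\dots,e_p$ of vectors close to $y-x$. With $T=\sum_k\tau_ke_ke_k^T$, the equations are $\partial_{e_k}\tau_k+(B\tau)_k=\tilde F_k$, without summation on $k$. Cut off the coefficients outside a neighborhood of $\bar U$, and solve

$$
\tau_k(\theta)=\int_0^\infty\big(\tilde F_k-(B\tau)_k\big)(\theta-te_k)\,dt.
$$

In each $C^r$ norm with weight $e^{-M(y-x)\cdot\theta}$, this is a contraction for large $M$. Its solution is smooth, and is supported in $\operatorname{supp}F$ plus the cone generated by the $e_k$.

Cut off the solution in a thin slab through $y$ perpendicular to $y-x$. If the initial support and the cone are narrow enough, the result is supported in $U$ and its error is supported in $V$.

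Since $K$ is full, every point of $E$ is joined to the complement of $L$ by a finite chain of balls in $\Omega\setminus K$. Partition $F$, and move each error along such a chain. All choices can be fixed in terms of $E$. ∎

**Lemma A.6 (Almost Positive Extension).** Let $K\subset\operatorname{int}L$ be smooth compact domains, with $K$ full and possibly empty. Let $h$ be smooth on $\Omega$, with $\mathcal Dh=0$ near $K$. For every $\delta>0$, there is a smooth $R$ vanishing near $K$ such that, on $L$,

$$
\mathcal D(h+R)=0,\qquad R\succeq-\delta I_p.
$$

**Proof.** Choose successive small collar enlargements $K'$ and $K''$ of $K$. They are full, and $\mathcal Dh=0$ near $K''$. Lemma A.5, applied to a cutoff of $-\mathcal Dh$, gives $R_0$ vanishing near $K''$ with $\mathcal D(h+R_0)=0$ on $L$.

Cover $L\setminus\operatorname{int}K''$ by finitely many small closed balls disjoint from $K'$. The union of $K'$ with any one of them is full. By Runge approximation, there are global solutions close to zero on $K'$ and close, on that ball, to large multiples of the local coordinates of Lemma A.2.

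Let $P$ be the sum of $G(u)$ over all these solutions. By (6), $\mathcal DP=0$. Also $P\succeq0$, and we can arrange that $P+R_0\succeq0$ on $L$ while $P$ is arbitrarily small on $K'$ in any fixed $C^r$ norm.

Fix a cutoff $\zeta$, with values in $[0,1]$, that vanishes near $K$ and equals one outside $K'$. Then $\mathcal D(\zeta P)$ is arbitrarily small and is supported in a fixed compact subset of $\Omega\setminus K$. The operator in Lemma A.5 does not depend on $P$. It therefore gives $R_1$, vanishing near $K$, with $\mathcal DR_1=-\mathcal D(\zeta P)$ and $\|R_1\|\le\delta$ on $L$. Take $R=R_0+\zeta P+R_1$. ∎

The next lemma uses the corrugations of Nash [22] and Kuiper [23], in the form given by Conti, De Lellis and Székelyhidi [24]. Only finitely many are needed, so the maps remain smooth. Call $u$ *separating* if $|u(x)-u(y)|\ge c_0|x-y|$ on $\Omega$ for some $c_0>0$.

**Lemma A.7 (Corrugation).** Let $u:\Omega\to\mathbb R^{p+1}$ be smooth and separating, let $Q$ be smooth and positive definite, and let $\kappa\in C_c^\infty(\Omega)$. There are $\alpha\in(0,1)$ and smooth separating maps $u_\lambda$, equal to $u$ where $\kappa=0$, such that as $\lambda\to\infty$,

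$$
\|u_\lambda-u\|_\infty\to0,\qquad \|G(u_\lambda)-G(u)-\kappa^2Q\|_{C^\alpha}\to0.
$$

**Proof.** Locally, $Q$ is a combination of fixed rank-one squares with smooth positive coefficients. A partition of unity by squares gives

$$
\kappa^2Q=\sum_{j=1}^Nq_j^2\,\omega_j\omega_j^T,
$$

with constant unit vectors $\omega_j$ and smooth $q_j$ vanishing where $\kappa$ does. By repeating terms, make all $\|q_j\|_\infty$ small relative to the least singular value of $Du$.

For small $t$, define a smooth odd function $A$ by $J_0(A(t))=(1+t^2)^{-1/2}$, where $J_0$ is the Bessel function. Put

$$
\gamma_1(t,\tau)+i\gamma_2(t,\tau)=\int_0^\tau\Big(\sqrt{1+t^2}\,e^{iA(t)\sin z}-1\Big)dz.
$$

These functions are periodic in $\tau$ and vanish at $t=0$. Their $\tau$-derivatives satisfy $(1+\dot\gamma_1)^2+\dot\gamma_2^2=1+t^2$ and $|\dot\gamma|\le C|t|$.

Start with $u_0=u$. At step $j$, let $\nu$ be the unit normal of $u_{j-1}$, and put $\xi=Du_{j-1}G(u_{j-1})^{-1}\omega_j$. Define

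$$
u_j=u_{j-1}+\lambda^{-j}\Big(\gamma_1\frac{\xi}{|\xi|^2}+\gamma_2\frac{\nu}{|\xi|}\Big),
$$

where $\gamma$ is evaluated at $(q_j|\xi|,\lambda^j\omega_j\cdot\theta)$. Inductively, near $\operatorname{supp}\kappa$ we have $\|D^{r+1}u_j\|_\infty\le C_r\lambda^{rj}$ for all $r\ge0$, and

$$
Du_j=Du_{j-1}+\Big(\dot\gamma_1\frac{\xi}{|\xi|^2}+\dot\gamma_2\frac{\nu}{|\xi|}\Big)\omega_j^T+E_j,
\qquad \|D^rE_j\|_\infty\le C_r\lambda^{rj-1}.
$$

Without $E_j$, the metric would increase by exactly $q_j^2\omega_j\omega_j^T$. In particular, the least singular value stays above half its initial lower bound for large $\lambda$, so every step is defined. The total metric error is $O(\lambda^{-1})$ in $C^0$ and $O(\lambda^{N-1})$ in $C^1$. By interpolation, it tends to zero in $C^\alpha$ for $\alpha=1/(2N)$.

It remains to check separation, with constants independent of $\lambda$. Step $j$ moves points by $O(\lambda^{-j})$. It therefore preserves half the previous separation constant when $|x-y|\ge M\lambda^{-j}$, for large fixed $M$. On a shorter segment meeting $\operatorname{supp}\kappa$, the derivative $Du_j$ differs from $Du_{j-1}(x)$ by at most $C\|q_j\|_\infty+O(\lambda^{-1})$. This is less than half the least singular value, which gives separation for the remaining pairs. Take $u_\lambda=u_N$. ∎

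For a map $\chi$, write $\chi^*h=D\chi^T(h\circ\chi)D\chi$.

**Lemma A.8 (Removing the Error).** Let $h$ be a smooth metric on $\Omega$ with $\mathcal Dh=0$ on a smooth compact domain $L$, and fix $\alpha\in(0,1)$. Suppose that smooth metrics $h_\lambda$ converge to $h$ in $C^\alpha$ near $L$. For large $\lambda$, there are maps $\chi_\lambda:L\to\Omega$, smooth in the interior, such that

$$
\mathcal D(\chi_\lambda^*h_\lambda)=0,\qquad \chi_\lambda\to\mathrm{id}\ \text{ in }C^{1,\alpha}(L).
$$

On any fixed open subset of $L$ where all $h_\lambda=h$, the convergence is locally smooth.

**Proof.** For $\chi=\mathrm{id}+X$, write $\chi^*h=h+SX+N(X)$, where

$$
(SX)_{jk}=X^i\partial_ih_{jk}+h_{ik}\partial_jX^i+h_{ji}\partial_kX^i.
$$

For small $X$, we have $\|N(X)\|_{C^\alpha}\le C\|X\|_{C^{1,\alpha}}^2$. The mixed second derivatives cancel in $\mathcal DSX$, so $h^{-1}\mathcal DS$ has principal part $a^{ij}\partial_{ij}$ times the identity.

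We construct a linear operator $\mathcal G$ with $\mathcal DS\mathcal GR=\mathcal DR$ on $L$. Choose a connected smooth compact domain $L'$ containing $L$ in its interior, and extend $R$ linearly with compact support in $\operatorname{int}L'$. The Dirichlet problem for $h^{-1}\mathcal DS$ on $L'$ is solvable when its right side annihilates a finite-dimensional space of adjoint solutions.

By unique continuation, no nonzero member of that space vanishes on $L'\setminus L$. We may therefore make $h^{-1}\mathcal DR$ admissible by subtracting a linear combination of fixed test functions supported there. Take the solution orthogonal to the kernel. The right side has divergence form, so interior Schauder estimates make $\mathcal G$ bounded from $C^\gamma(L)$ to $C^{1,\gamma}(L)$ for every $\gamma\in(0,1)$.

Now consider

$$
X\longmapsto-\mathcal G\big[N(X)+(\mathrm{id}+X)^*(h_\lambda-h)\big].
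$$

On a small ball of radius $r$ in $C^{1,\alpha}$, its values have norm at most $C(r^2+\|h_\lambda-h\|_{C^\alpha})$. It thus preserves balls of suitable radii $r_\lambda\to0$. Such a ball is compact and convex in $C^{1,\alpha/2}$, and the map is continuous in that topology. Schauder's fixed point theorem gives a solution of $\mathcal D(\chi_\lambda^*h_\lambda)=0$ in distributions.

This is a quasilinear system in divergence form with smooth coefficients. Its linearization has symbol $(a^{ij}\xi_i\xi_j)D\chi_\lambda^T(h_\lambda\circ\chi_\lambda)$, which is close to $(a^{ij}\xi_i\xi_j)h$. It is therefore strongly elliptic. Difference quotients and Schauder estimates show that $\chi_\lambda$ is smooth in the interior.

Where $h_\lambda=h$, these estimates are locally uniform in $\lambda$ at every order. Interpolation then gives smooth convergence. ∎

**Theorem A.9 (One Extra Coordinate).** For every $\varepsilon>0$, there is a parameterization $\psi:\Omega\to\mathbb R^{p+1}$ with $\mathcal DG(\psi)=0$ and $|\psi(\theta)-(\theta,0)|<\varepsilon$.

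**Proof.** Exhaust $\Omega$ by full smooth compact domains $K_m\subset\operatorname{int}K_{m+1}$, with $K_0=K_1=\emptyset$. At stage $m$, we maintain a smooth separating map $\psi_m$, a smooth function $\kappa\ge0$ and a smooth positive definite field $Q$. With

$$
h=G(\psi_m)+\kappa^2Q,
$$

we require that:

- $\kappa=0$ near $K_m$, and $\{\kappa=0\}\subset\operatorname{int}K_{m+1}$;
- $\mathcal Dh=0$ near $K_{m+1}$.

Start with $\psi_0(\theta)=(\theta,0)$, $\kappa=1$ and $Q=I_p$. Each stage has three steps.

*Extension.* Apply Lemma A.6 with $K=K_{m+1}$ and $L=K_{m+4}$. Choose $\delta$ smaller than the least eigenvalue of $\kappa^2Q$ on $L\setminus\operatorname{int}K$. Replace $Q$ by $Q+\zeta R/\kappa^2$, where $\zeta$ takes values in $[0,1]$, equals one near $K_{m+3}$ and is supported in $L$. The new $Q$ is smooth and positive definite. Now $\mathcal Dh=0$ near $K_{m+3}$.

*Corrugation.* Choose a smooth $\eta:\Omega\to[0,\pi/2]$ that vanishes near $K_{m+1}$ and equals $\pi/2$ outside a compact subset of $\operatorname{int}K_{m+2}$. Apply Lemma A.7 to $\psi_m$, $Q$ and $\kappa\cos\eta$. Then

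$$
h_\lambda=G(u_\lambda)+(\kappa\sin\eta)^2Q\longrightarrow h\quad\text{in }C^\alpha.
$$

On a fixed neighborhood of $K_m$, we have $u_\lambda=\psi_m$ and $h_\lambda=h$.

*Correction.* Apply Lemma A.8 on $K_{m+3}$. Multiply $\chi_\lambda-\mathrm{id}$ by a fixed cutoff that equals one near $K_{m+2}$ and is supported in $\operatorname{int}K_{m+3}$. For large $\lambda$, this gives a smooth bi-Lipschitz diffeomorphism $\chi$ of $\Omega$. Take the new data to be

$$
\psi_{m+1}=u_\lambda\circ\chi,\qquad (\kappa\sin\eta)\circ\chi,\qquad \chi^*Q.
$$

Their metric is $\chi^*h_\lambda$, so both requirements hold at stage $m+1$.

As $\lambda\to\infty$, the map $\psi_{m+1}$ tends to $\psi_m$ uniformly on $\Omega$ and smoothly on $K_m$. Let $\delta_m>0$ be such that a $C^1$ change smaller than $\delta_m$ leaves $\psi_m|_{K_m}$ an embedding. Choose $\lambda$ so that the change, both in $C^0(\Omega)$ and in $C^{m+1}(K_m)$, is less than

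$$
2^{-m-2}\min(\varepsilon,\delta_0,\dots,\delta_m).
$$

The maps converge locally smoothly to a map $\psi$ within $\varepsilon$ of $\psi_0$. It embeds every $K_m$, and so is an injective immersion. Since $\mathcal DG(\psi_j)=0$ on $K_m$ for all $j\ge m$, the limit satisfies $\mathcal DG(\psi)=0$ on $\Omega$. By (6) and item (1), it realizes $v$. ∎
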